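# An almost linear lower bound on the loss in the barrier parameter for conic hulls and fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund, Jarre, and Schaible convert a $\mu$-self-concordant barrier for a convex set into a barrier for its conic hull with parameter $(256/27+o(1))\mu$. We limit what any other construction can gain. For every sufficiently large $\mu$, we construct a bounded convex set, of very high dimension, that has a $\mu$-self-concordant barrier, while every self-concordant barrier for its conic hull has parameter at least $\mu+\mu/(\log\mu)^{262}$. The barrier for the hull need not be logarithmically homogeneous or related to the given one. The same bound holds for the feasible set of the Charnes–Cooper reformulation of a fractional program whose denominator lies between $2/3$ and $2$. Thus no general bound $\mu+O(\mu^{1-\varepsilon})$ with $\varepsilon>0$ is possible. Whether a constant factor must be lost remains open.

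*Key words:* Conic hull; Barrier parameter; Lower bound; Self-concordance; Fractional programs; Projective transformation

## 1. Conic hulls and the price of the convex reformulation

The *conic hull* of an open convex set $\mathcal S\subset\mathbb R^N$ is

$$\tilde{\mathcal S}=\{(y,t)\mid t>0,\ y/t\in\mathcal S\}. \tag{1}$$

We ask by how much the best barrier parameter of $\tilde{\mathcal S}$ can exceed that of $\mathcal S$.

The question arises whenever a convex program is put into conic form, and also in fractional programming. Let $q$ be affine and positive on $\mathcal S$. The substitution $t=1/q(x)$, $y=tx$ of Charnes and Cooper [2] and Schaible [11] turns a ratio with affine numerator and denominator $q$ into a linear function on the *restricted conic hull*

$$\overline{\mathcal S}=\{(y,t)\in\tilde{\mathcal S}\mid t\,q(y/t)=1\}. \tag{2}$$

This set is a projective image of $\mathcal S$. Every barrier for $\tilde{\mathcal S}$ restricts to one for $\overline{\mathcal S}$.

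Starting from a barrier $F$ with parameter $\mu$, Nesterov and Nemirovskii [9] obtained a barrier for $\tilde{\mathcal S}$ with parameter $800\mu$, as a linear combination of $F(y/t)$ and $\log t$. Freund, Jarre, and Schaible [3] optimized the two coefficients. Their parameter is $\mu\gamma(\mu)$, where $\gamma$ decreases from about $24.365$ to $256/27$. Nesterov [8] gave a simpler proof of a slightly weaker bound, and Hildebrand [5] used [3] to compare affine and projective self-concordance.

The optimality statement in [3] concerns this one formula. It leaves room for an entirely different barrier with parameter $\mu+1$, as for the orthant, or $\mu+O(\sqrt\mu)$. We show that such barriers do not exist in general: for large $\mu$, the additive loss can be $\mu$ divided by a power of $\log\mu$.

Section 2 collects what we need about barriers. Section 3 contains the theorem and its proof, and Section 4 discusses its consequences and limits.

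Domains are open and convex throughout, and $|\cdot|$ is the Euclidean norm. The letters $c,C$, with or without subscripts, denote positive absolute constants. The constants in $O(\cdot)$ are absolute as well.

## 2. Self-concordant barrier functions

When a point $x$ and a direction $h$ are fixed, we write $f',f'',f'''$ for the derivatives of $t\mapsto f(x+th)$ at $0$. A $C^3$ function $f$ is *self-concordant at $x$* if

$$f''\ge0\quad\text{and}\quad |f'''|\le2(f'')^{3/2}\quad\text{for all }h.$$

Convex quadratics have this property, and it is preserved by sums and affine substitutions. A univariate function with $f''=w^{-2}$, $w>0$, is self-concordant exactly where $|w'|\le1$.

A *self-concordant barrier* for $\mathcal D$ is self-concordant on $\mathcal D$ and tends to $\infty$ at the boundary. It has *parameter* $\nu$, or is *$\nu$-self-concordant*, if also $(f')^2\le\nu f''$.

Let $G$ be a self-concordant barrier for $\mathcal D$, let $x\in\mathcal D$, and put $L=\sqrt{G''}$. We use three standard facts [7, Theorems 4.1.5, 4.1.7, 4.2.4].

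* (i) If $|t|L<1$, then $x+th\in\mathcal D$.
* (ii) If $t\ge0$ and $x+th\in\mathcal D$, then $\nabla G(x+th)^Th\ge G'+tL^2/(1+tL)$.
* (iii) If $G$ has parameter $\nu$, then $\nabla G(x)^T(\bar x-x)\le\nu$ for all $\bar x\in\operatorname{cl}\mathcal D$.

The first lemma is a form of the estimate behind the outer ellipsoid of radius $\nu+2\sqrt\nu$ in [6].

**Lemma 1.** *Let $G$ have parameter $\nu$, let $x+h\in\operatorname{cl}\mathcal D$, and let $s$ be differentiable, concave, and positive on $\mathcal D$. Then $G'\le(\sqrt\nu+1)^2-s'/s$.*

*Proof.* If $s'>0$, concavity shows that $x-(s/s')h\notin\mathcal D$. Hence $L\ge s'/s$ by (i), and this is trivial if $s'\le 0$. By (ii) and (iii), $G'+L-1/t\le\nu/(1-t)$ for $0<t<1$. Take $t=1/(\sqrt\nu+1)$. □

By (i), a barrier must grow on average along a random walk that stays close to the boundary. We now quantify this growth.

**Definition 2.** *A* walk *in a convex set $\Gamma$ is a finite random sequence $X_0=0,X_1,\dots$ in $\Gamma$ with $X_{j+1}=X_j\pm h_j$. The signs are independent fair coin tosses, and $h_j$, possibly zero, is determined by the earlier tosses. We denote the endpoint by $X$. With $\operatorname{dist}(x,h)=\inf\{|t|\mid x+th\notin\Gamma\}$, put*

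$$A(x,h)=\frac12\int_{-1}^1\frac{1-|t|}{\operatorname{dist}(x+th,h)^2}\,dt .$$

*The* forced gain *of the walk is $\mathbb E\sum_jA(X_j,h_j)$.*

If $G$ is a self-concordant barrier for a set $\mathcal D\subset\Gamma$ and $x\pm h\in\mathcal D$, then (i) and Taylor's formula give

$$\tfrac12\big(G(x+h)+G(x-h)\big)-G(x)\ge A(x,h). \tag{3}$$

If a linear map sends $\Gamma_+$ into $\Gamma$, the gain of a step in $\Gamma_+$ is at least the gain of its image in $\Gamma$.

## 3. Main result

Lower bounds on barrier parameters are known from corners [9], cross-ratios [4], averaging over random points [1], and estimates along fibers [10, 12]. We use the simplex argument underlying the first two, and averaging as in [1]. These works bound the parameter of a given set or cone. We know of no published example in which the loss caused by (1) grows with $\mu$.

**Theorem 3.** *For every sufficiently large $\mu$, there are a bounded open convex set $\mathcal S$ and an affine function $q$, with $2/3<q<2$ on $\mathcal S$, such that:*

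a) *$\mathcal S$ has a $\mu$-self-concordant barrier;*

b) *every $\nu$-self-concordant barrier for $\overline{\mathcal S}$ or for $\tilde{\mathcal S}$ satisfies*

$$\nu\ \ge\ \mu+\frac{\mu}{(\log\mu)^{262}} .$$

The idea is as follows. We build a convex function $\Psi$ that grows along a certain walk by much less than the forced gain, but becomes self-concordant when a multiple of $u^2$ is added, for a single linear form $u$. In one variable the saving is only logarithmic in that multiple. A switching device lets many copies use the same square one after another, so that their savings add up.

We then encode $\Psi$ in two projectively equivalent sets. In the first, the projective map supplies the square at almost no cost. In the second, a barrier with small parameter would have to grow almost as slowly as $\Psi$, contrary to (3).

### 3.1. Blocks

Let $0<\eta\le1/2$ and $\lambda=1+\eta/2$. We fix $\eta$ in Corollary 8; until then no constant depends on it.

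**Definition 4.** *A $(V,\Delta,K)$-*block *consists of a bounded convex set $\Gamma\ni0$, a linear form $u$ with $|u|<2$ on $\Gamma$, a convex function $\Psi\ge0$ on $\Gamma$ with $\Psi(0)=0$, and a walk in $\Gamma$, such that:*

a) *$\Psi+Vu^2/2$ is a self-concordant barrier for $\Gamma$;*

b) *$u(X)=\pm1$;*

c) *the forced gain is at least $\mathbb E\Psi(X)+\Delta$;*

d) *$\lambda X\in\Gamma$, $\ \mathbb E\Psi(\lambda X)\le K$, and $\mathbb E[\Psi(\lambda X)^2]\le9K^2$.*

Applying (3) to the barrier in a) shows that $\Delta\le V/2$.

**Lemma 5.** *There is a block with $V=4/\eta^2$ and $\Delta=\log(1/\eta)-1$.*

*Proof.* Take $\Gamma=(-1-\eta,1+\eta)$, $u(x)=x$, and the single step $X=\pm1$. Choose a $C^1$ function $w$ on $\Gamma$ with $0<w\le\eta/2$ and $|w'|\le1$, equal to $\eta/2$ on $[-1,1]$ and to $1+\eta-|x|$ near the endpoints. Let $\Psi''=w^{-2}-V$, with $\Psi=0$ on $[-1,1]$. The forced gain is

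$$\int_0^1\frac{1-t}{(1+\eta-t)^2}\,dt\ge\log(1/\eta)-1,$$

and d) holds for some finite $K$. □

### 3.2. Switches

Let $I=(-2,5)$. Fix a positive $C^1$ function $w$ on $I$ with $|w'|\le1$, equal to $y+2$ for $y\le1$ and to $5-y$ near $5$. Then $w\le\min\{y+2,4\}$. Define

$$\phi''=w^{-2},\quad\phi(0)=\phi'(0)=0,\qquad M(y)=(y+2)^2+c_0(1-y^2)^2,$$

where $c_0\le1$ is so small that $M''\ge1$ and $|M'''|\le1/2$ on $I$.

The data of a switch are an integer $n\ge1$, points $\xi^1,\dots,\xi^n\in[-2,2]^n$, and numbers $\Lambda\ge1$ and $0<\delta\le\sigma\le1$ with $\delta\le c_1/n$. Put

$$k=\lceil\Lambda\delta^{-8}\rceil,\qquad b=\sqrt{\Lambda/k}\le\delta^4,\qquad\kappa=\frac{C_1n}{\sigma^2k}.$$

Here $C_1$ is large, and $c_1$ is then chosen small. For $y\in I$ and $\xi\in(-4,4)^n$, let

$$t_\alpha(y,\xi)=\phi(y)-by\xi_\alpha+\frac{b^2}2\Big(M(y)\xi_\alpha^2+y^2\sum_{\beta<\alpha}(\xi_\beta-\xi^\alpha_\beta)^2+\delta|\xi|^2\Big).$$

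The *switch* has $n$ groups of $k$ variables $y_{\alpha i}\in I$, and is the function

$$T(y,\xi)=\sum_{\alpha=1}^n\sum_{i=1}^k\Big(t_\alpha(y_{\alpha i},\xi)+\frac\kappa2y_{\alpha i}^2\Big).$$

Its curvature in $\xi$ is measured by the quadratic form

$$\Omega_y(\xi)=b^2\sum_{\alpha,i}\Big(c_0(1-y_{\alpha i}^2)^2\xi_\alpha^2+y_{\alpha i}^2\sum_{\beta<\alpha}\xi_\beta^2\Big).$$

Moving group $\alpha$ from $0$ to $\pm1$ therefore frees $\xi_\alpha$ and locks all earlier coordinates.

Consider a walk in a set that is mapped linearly into $I^{nk}\times(-4,4)^n$ by coordinates $(y,\xi)$. We call it *regular* if always $|\xi_\alpha|\le2$ and the following holds for each $\alpha$.

* The variables $y_{\alpha i}$ and $\xi_\alpha$ are zero until group $\alpha$ is *opened*, which may never happen.
* The opening consists of $k$ steps. They move $y_{\alpha1},\dots,y_{\alpha k}$, one at a time, to signs $e_{\alpha i}=\pm1$, and change nothing else.
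* From then on, $y_{\alpha i}=e_{\alpha i}+b(e_{\alpha i}+2)^2\xi_\alpha$, and $\xi_\beta=\xi_\beta^\alpha$ for $\beta<\alpha$.

Along a regular walk, $|\lambda y_{\alpha i}|\le3/2$.

**Lemma 6.**

a) *$T\ge0=T(0)$, and in the direction $(h,\xi')$ we have $T''\ge c\delta(|h|^2+\Lambda|\xi'|^2)$. If all $|y_{\alpha i}|\le3/2$, then $T=O(nk)$.*

b) *If $Q$ is a quadratic form with $\Omega_y+Q\ge\sigma\Lambda|\cdot|^2$, then $T+Q(\xi)/2$ is self-concordant at $(y,\xi)$.*

c) *The expected value of $T$ at the end of a regular walk exceeds the forced gain of the opening steps by at most $O(n^2\delta\Lambda+n^2/\sigma^2)$.*

*Proof.* Put $\rho=b|\xi'|$. First consider one term $t=t_\alpha$, with scalar $y$ and $h$. Write $\partial_y^2t=\omega^{-2}$. The choice of $c_0$ gives $\omega\le w$ and

$$|\partial_y^3t|\le2w^{-3}+3w^{-1}(\omega^{-2}-w^{-2})\le2\omega^{-3}.$$

The derivative of $\partial_yt$ in the direction $\xi'$ is

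$$L=-b\xi_\alpha'+O(b\sqrt n\,\rho)=-b\xi_\alpha'+O(\delta^2\rho).$$

In particular, $|L|\le2\rho$. Set $p=h/\omega+\omega L$. Completing the square and using $\omega\le y+2$, we get

$$t''\ge p^2+b^2\Big(c_0(1-y^2)^2(\xi_\alpha')^2+y^2\sum_{\beta<\alpha}(\xi_\beta')^2\Big)+\frac\delta2\rho^2. \tag{4}$$

Also $|h/\omega|\le|p|+8\rho$. Summing (4) proves the bound on $T''$. The rest of a) follows from $\nabla T(0)=0$ and $\kappa\le1$.

Next, $|t'''|\le2|h/\omega|^3+O(h^2\rho+|h|\rho^2)$, and $|h/\omega|^3\le|p|^3+3(h/\omega)^2\omega|L|$. Therefore

$$|t'''|\le2|p|^3+O\big((|p|+\rho)|h|\rho\big).$$

Now let $p$ and $h$ denote the vectors of all $nk$ components, and put $E=\kappa|h|^2+\sigma k\rho^2$. Under the hypothesis of b), inequality (4) gives $(T+Q/2)''\ge|p|^2+E$. Moreover,

$$|T'''|\le2|p|^3+O\big((|p|+\sqrt{nk}\,\rho)|h|\rho\big),$$

where

$$|p|+\sqrt{nk}\,\rho\le2\sqrt{n/\sigma}\,\sqrt{|p|^2+E},\qquad|h|\rho\le\frac E{\sqrt{\kappa\sigma k}}=E\sqrt{\frac\sigma{C_1n}}.$$

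For large $C_1$, it follows that $|T'''|\le2|p|^3+2E\sqrt{|p|^2+E}\le2(|p|^2+E)^{3/2}$. This proves b).

For c), note that $\phi''=(y+2)^{-2}$ on $[-1,1]$. So each opening step has gain at least $(\phi(1)+\phi(-1))/2$. At the end of the walk, Taylor expansion of a term in an opened group, with sign $e$, gives

$$t_\alpha=\phi(e)+\big(\phi'(e)(e+2)^2-e\big)b\xi_\alpha+O(n\delta b^2).$$

The other quadratic terms cancel because $M(e)=(e+2)^2=1/\phi''(e)$. The linear term has mean zero, since $\xi_\alpha$ is a martingale and is still zero when $e$ is drawn. A term in an unopened group is $O(n\delta b^2)$. Finally, the terms with $\kappa$ sum to $O(nk\kappa)=O(n^2/\sigma^2)$. □

### 3.3. Adding up the savings

**Lemma 7.** *Let $0<\varepsilon\le1/4$. From a $(V,\Delta,K)$-block with $\Delta\ge1$ one obtains a block with*

$$V_+=4(1+\varepsilon)^2V,\qquad\Delta_+=4(1-\varepsilon)\Delta-C_2\varepsilon^{-8},\qquad K_+=4K+C_2\varepsilon^{-43}(V/\Delta)^8V .$$

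*Proof.* We shall run copies of the given walk until their outcomes sum to $\pm2$. Let $r=\lceil\log_2(1/\varepsilon)\rceil$. A *node* is a sign sequence of length at most $2r$, possibly empty, whose partial sums all lie in $\{-1,0,1\}$. There are $n<4\cdot2^r\le8/\varepsilon$ nodes. Number them in order of nondecreasing length.

For each node $\alpha$ take a variable $x_\alpha\in\Gamma$. Put $\xi_\alpha=u(x_\alpha)$ if $\alpha$ has length less than $2r$, and $\xi_\alpha=2u(x_\alpha)$ otherwise. If $\beta$ is a proper prefix of $\alpha$, let $\xi^\alpha_\beta$ be the sign that follows it in $\alpha$. All other $\xi^\alpha_\beta$ are zero. Use the switch with

$$\Lambda=\frac{16nV}{c_0\varepsilon},\qquad\sigma=\frac{\varepsilon V}\Lambda,\qquad\delta=c_2\varepsilon^5\frac\Delta V,$$

where $c_2$ is small. Define

$$u_+=\frac12\sum_\alpha\xi_\alpha,\qquad\Psi_+=\sum_\alpha\Psi(x_\alpha)+T(y,\xi)-\log(1-u_+^2/4)$$

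on $\Gamma_+=(\Gamma^n\times I^{nk})\cap\{|u_+|<2\}$. The function $\Psi_+$ is convex, nonnegative, and zero at the origin.

We first verify a) of Definition 4. Given $y$, let $\alpha_0$ be the last group in which at least half of the variables satisfy $y_{\alpha i}^2\ge1/2$. If there is none, let $\alpha_0=1$. Group $\alpha_0$ controls the earlier coordinates, and each later group controls its own. Hence, for all $\xi\in\mathbb R^n$,

$$\Omega_y(\xi)\ge\frac{c_0\Lambda}8\sum_{\beta\ne\alpha_0}\xi_\beta^2=\frac{2nV}\varepsilon\sum_{\beta\ne\alpha_0}\xi_\beta^2 .$$

From $\xi_{\alpha_0}^2\le(1+\varepsilon)(\sum_\beta\xi_\beta)^2+(1+1/\varepsilon)n\sum_{\beta\ne\alpha_0}\xi_\beta^2$ we obtain

$$(1+\varepsilon)|\xi|^2\le(1+\varepsilon)^2\Big(\sum_\beta\xi_\beta\Big)^2+\frac{2n}\varepsilon\sum_{\beta\ne\alpha_0}\xi_\beta^2 .$$

Thus $Q=V_+u_+^2-V|\xi|^2$ satisfies $\Omega_y+Q\ge\varepsilon V|\xi|^2$ for every $y$. By Lemma 6 b), each term in

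$$\Psi_++\tfrac12V_+u_+^2=\sum_\alpha\big(\Psi(x_\alpha)+\tfrac12V\xi_\alpha^2\big)+\big(T+\tfrac12Q\big)-\log(1-u_+^2/4)$$

is self-concordant. The sum tends to $\infty$ at the boundary of $\Gamma_+$.

The new walk starts at the empty node. At node $\alpha$ it opens group $\alpha$. It then runs the given walk in $x_\alpha$, while the $y_{\alpha i}$ follow as regularity prescribes. If now $u_+=\pm1$, it stops. Otherwise it appends the sign $u(x_\alpha)$ to $\alpha$ and continues. A node of length $2r$ has sum zero, so the walk stops there at the latest. It is regular and satisfies b).

The number $Z$ of visited nodes satisfies

$$\mathbb EZ=4-3\cdot2^{-r}\in[4-3\varepsilon,4].$$

Also $\mathbb EZ^2\le24$, because $Z$ is dominated by twice a geometric variable with mean $2$. The runs contribute at least $\mathbb EZ\,(\mathbb E\Psi(X)+\Delta)$ to the forced gain, and $\mathbb EZ\,\mathbb E\Psi(X)$ to the expected final value of $\Psi_+$. For small $c_2$, the error in Lemma 6 c) is at most $\varepsilon\Delta+O(\varepsilon^{-8})$. The logarithm contributes $\log(4/3)$. This proves c).

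Finally, let $Y$ be the sum of $\Psi(\lambda x_\alpha)$ at the end of the walk. By Wald's identities, $\mathbb EY\le4K$, and $Y-Z\,\mathbb E\Psi(\lambda X)$ has second moment at most $36K^2$. Hence $(\mathbb EY^2)^{1/2}\le11K$. The remaining terms of $\Psi_+$ at the dilated endpoint are $O(nk)=O(\varepsilon^{-43}(V/\Delta)^8V)$. This proves d). □

**Corollary 8.** *For a suitable absolute constant $\eta$ and every integer $d\ge1$, there is a block with $\Delta=4^d$, $V=O(\Delta)$, and $K=Cd^{87}\Delta\ge V$.*

*Proof.* Start with Lemma 5, and apply Lemma 7 with $\varepsilon_j=(j+2)^{-2}$ for $j=0,1,\dots$. Since $\prod_j(1-\varepsilon_j)=1/2$, induction gives

$$4^{-j}\Delta_j\ge\tfrac12\big(\log(1/\eta)-1\big)-C_2\sum_{i\ge0}(i+2)^{16}4^{-i-1}\ge1$$

for small enough $\eta$. The product $\prod_j(1+\varepsilon_j)^2$ converges, so $V_j=O(4^j)$. Thus $V_j/\Delta_j=O(1)$ and $4^{-d}K_d=O(\sum_{j<d}(j+2)^{86})$. We may decrease $\Delta$ and increase $K$ to the stated values. □

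### 3.4. Two projectively equivalent sets

Let $\Gamma\ni0$ be bounded, and let $u$ be a linear form with $|u|<2$ on $\Gamma$. Let $\Psi\ge0$ be a convex $C^3$ function that vanishes at $0$ and tends to $\infty$ at the boundary of $\Gamma$. Let $m\ge2$ be an integer and $R:\Gamma\to[0,m]$ a $C^3$ function. We assume that, for numbers $1\le D\le W$, at all points and in all directions,

$$100|R'|\le\sqrt{R\Psi''},\qquad100|R''|\le\Psi'',\qquad100|R'''|\le(\Psi'')^{3/2}, \tag{5}$$

$$\Psi''\ge D(u')^2,\qquad|\Psi'''|\le2\Psi''\sqrt{\Psi''+W_x(u')^2}. \tag{6}$$

Here $W_x=W$ if $R(x)\ge10^4W^2/D$, and $W_x=0$ otherwise. Thus $R$ must be large wherever $\Psi$ fails to be self-concordant. The second inequality in (6) resembles the compatibility conditions in [9, Section 5.1].

For $x\in\Gamma$ and $z$ in the space $\{z\in\mathbb R^m\mid\sum_iz_i=0\}$, set $s_i=1+z_i-\Psi(x)/m$. Where all $s_i$ are positive, let

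$$g=\Big(\prod_is_i\Big)^{1/m}\le1,\qquad v=g-\frac{R(x)}m(1-g)^2 .$$

Define the bounded sets

$$\mathcal P=\{(x,z)\mid s_1,\dots,s_m>0,\ v>0\},\qquad\mathcal S=\Big\{\frac{(x,z)}{1-u(x)/4}\ \Big|\ (x,z)\in\mathcal P\Big\}. \tag{7}$$

The function $q=1+u/4$ lies between $2/3$ and $2$ on $\mathcal S$. The restricted hull (2) consists of the points $((x,z),1-u(x)/4)$ with $(x,z)\in\mathcal P$. Hence $\overline{\mathcal S}$ is affinely isomorphic to $\mathcal P$.

**Lemma 9.** *Under these assumptions, $\mathcal P$ and $\mathcal S$ are convex, and $\mathcal S$ has a self-concordant barrier with parameter $m(1+O(\epsilon))$, where $\epsilon=m^{-1/4}+D^{-1/2}$.*

*Proof.* Fix a point with all $s_i>0$, and a direction. Put

$$a=\frac1m\sum_i\frac{s_i'}{s_i},\quad b_i=\frac{s_i'}{s_i}-a,\quad B=\Big(\sum_ib_i^2\Big)^{1/2},\quad\theta=\frac1m\sum_i\frac1{s_i},\quad p_i=\frac1{m\theta s_i}.$$

Then $g\theta\ge1$, and differentiation gives

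$$g'=ga,\qquad-mg''=g(B^2+\theta\Psi''),$$

$$mg'''=g\Big(2\sum_ib_i^3+3aB^2+3\theta\Psi''\sum_ip_ib_i-\theta\Psi'''\Big).$$

With $r=1-g$ and $\ell=1+2Rr/m\in[1,3]$, we have

$$\begin{aligned}mv'&=\ell mg'-R'r^2,\\-mv''&=-\ell mg''+R''r^2-4R'rg'+2R(g')^2,\\mv'''&=\ell mg'''-R'''r^2+6R''rg'-6R'(g')^2+6(R'r-Rg')g''.\end{aligned} \tag{8}$$

Let $\varrho=r^2/100$. By (5),

$$-mv''\ge\ell g(B^2+\theta\Psi'')-2\varrho\Psi''+R(g')^2\ge0. \tag{9}$$

So $v$ is concave on the convex set where all $s_i>0$. Therefore $\mathcal P$ and its projective image $\mathcal S$ are convex.

For $\zeta\in\mathcal S$, define

$$F(\zeta)=-m\log\big(q(\zeta)\,v(\zeta/q(\zeta))\big).$$

This function tends to $\infty$ at the boundary, because $\Psi<m$ on $\mathcal P$ and $v\le g$. Along a line through $\zeta$ with parameter $t$, the function $q$ is multiplied by $1+\tau t$ for some $\tau$. The corresponding point of $\mathcal P$ is then $(x,z)+th/(1+\tau t)$ for some $h$; compare [3, 9]. Primes on $F$ refer to the line in $\mathcal S$, and all other primes refer to $h$. One finds $\tau=u'/(4-u)$, so $|u'|/6\le|\tau|\le|u'|/2$. With $\pi=\tau+v'/v$,

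$$F'=-m\pi,\qquad H:=F''=m\pi^2-\frac{mv''}v,\qquad F'''=-\frac{mv'''}v+3(\tau+\pi)\frac{mv''}v-2m\pi^3. \tag{10}$$

In particular, $(F')^2\le mF''$. It suffices to show that $|F'''|\le2(1+O(\epsilon))H^{3/2}$, since a multiple $(1+O(\epsilon))F$ is then the required barrier.

*Step 1: the small terms.* Put $\chi=\ell g/v\ge1$ and $P=\chi\theta\Psi''\ge\Psi''/v$. Let

$$P_1=P-\frac{\Psi''}v,\qquad P_2=(1-2\varrho)\frac{\Psi''}v+\frac{R(g')^2}v+m\pi^2 .$$

By (9),

$$H\ge\chi B^2+P_1+P_2,\qquad P_1+P_2\ge(1-2\varrho)P. \tag{11}$$

Hence $\chi B^2$, $P$, $\Psi''/v$, $R(g')^2/v$, $m\pi^2$, $m|g''|/v$, and $m|v''|/v$ are all $O(H)$. Together with (6), this shows that $\pi$ and $\tau$ are $O(\epsilon\sqrt H)$. The first line of (8) reads

$$\chi a=\frac{\ell g'}v=\pi-\tau+\frac{R'r^2}{mv}. \tag{12}$$

Since $v>0$, we have $Rr^2<mg$, and so $(R'r^2/(mg))^2\le\Psi''/(mg)=O(H/m)$. Dividing (12) by $\chi$ now gives $|g'|\le|a|=O(\epsilon\sqrt H)$.

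These bounds, (5), and $R\le m$ show that the last three terms of $mv'''$ in (8), divided by $v$, are $O(\epsilon H^{3/2})$. So are $\chi aB^2$ and the last two terms of $F'''$ in (10). Using (5) and (6) for the other terms, we get

$$|F'''|\le2\chi B^3+3BP|p|+(2+\varrho)P\sqrt{\Psi''+W_x(u')^2}+O(\epsilon H^{3/2}). \tag{13}$$

*Step 2: the mixed term.* The $p_i$ sum to $1$, and their geometric mean is $1/(mg\theta)$. At most $\sqrt m$ of them exceed $m^{-1/2}$. If these have sum $\bar p$, then $|p|\le\bar p+m^{-1/4}$. Divide these large entries by $m$ and apply the arithmetic–geometric mean inequality. This gives

$$\frac1{g\theta}\le m^{1/\sqrt m}\Big(1-\bar p+\frac1m\Big)\le1-\bar p+O(m^{-1/4}).$$

As $P/(g\theta)\ge\Psi''/v$, it follows that

$$P|p|\le P_1+O(\epsilon H). \tag{14}$$

*Step 3: the curvature supplied by the projective map.* We claim that

$$P_2\ge(1+6\varrho)\big(\Psi''+W_x(u')^2\big). \tag{15}$$

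Let $U=(1/v-1)\Psi''$. Since $r\le1-v$, we have $r^2\Psi''/v\le U$. Hence

$$P_2-(1+6\varrho)\Psi''\ge Z:=0.9\,U+R(g')^2/v+m\pi^2 .$$

This settles the case $W_x=0$. Suppose that $R\ge10^4W^2/D$. Solving (12) for $\tau$ and using (5), we obtain

$$Rv\tau^2\le3m\pi^2+27R(g')^2/v+U\le27Z .$$

Thus $Z\ge Rv(u')^2/1000$. If $v\ge D/(3W)$, this is at least $3W(u')^2$. If $v<D/(3W)$, then (6) gives $Z\ge0.9\,U\ge1.8\,W(u')^2$. In both cases (15) follows.

*Step 4: conclusion.* For $\varrho\le1/100$ we have $(1+\varrho/2)^2\le(1-2\varrho)^2(1+6\varrho)$. With $\beta=\sqrt\chi B$, relations (11) and (13)–(15) therefore give

$$|F'''|\le2\beta^3+3\beta P_1+2(P_1+P_2)\sqrt{P_2}+O(\epsilon H^{3/2}).$$

It remains to bound the three main terms by $2(\beta^2+P_1+P_2)^{3/2}$. By homogeneity, assume $P_1+P_2=1$, and put $t=\sqrt{P_2}\in[0,1]$. Their sum is $2\beta^3+3\beta(1-t^2)+2t$. For $\beta\le1/3$, it is at most $2\beta^3+2$, which suffices. For $\beta\ge1/3$, it is at most $2\beta^3+3\beta+1/(3\beta)$, whose square is

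$$4\beta^6+12\beta^4+\tfrac{31}3\beta^2+2+\frac1{9\beta^2}\le4(\beta^2+1)^3 .\qquad\square$$

We turn to barriers for $\mathcal P$. Note that $(x,0)\in\mathcal P$ whenever $\Psi(x)\le m/2$. Put $\hat\Psi=-m\log(1-\Psi/m)$.

**Lemma 10.** *Let $G$ be a $\nu$-self-concordant barrier for $\mathcal P$, and let*

$$G_0(x)=G(x,0)-G(0,0),\qquad e=(\sqrt\nu+1)^2-m+1 .$$

*If $\Psi(x),\Psi(\bar x)\le m/2$ and $R(\bar x)=0$, then*

$$\nabla G_0(x)^T(\bar x-x)\le\hat\Psi(\bar x)-\hat\Psi(x)+e .$$

*Proof.* Since $R(\bar x)=0$, the fiber of $\mathcal P$ over $\bar x$ is a full simplex. Its vertices $z^1,\dots,z^m$ sum to zero and satisfy $s_i(\bar x,z^i)=m-\Psi(\bar x)$. At $(x,0)$, in the direction $(\bar x-x,z^i)$, concavity of $s_i$ gives

$$\frac{s_i'}{s_i}\ge m\,\frac{1-\Psi(\bar x)/m}{1-\Psi(x)/m}-1\ge m-1-\hat\Psi(\bar x)+\hat\Psi(x).$$

Apply Lemma 1 and average over $i$. □

### 3.5. Proof of Theorem 3

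Put $m=\lfloor\mu-\mu^{4/5}\rfloor$. Take the block $(\Gamma_0,u,\Psi_0)$ of Corollary 8 with the largest $d$ such that $C_3K^2/\Delta\le m$. The large constant $C_3$ is chosen below. Then

$$\Delta\ge\frac{cm}{(\log m)^{174}},\qquad\frac{\Delta^2}K\ge\frac{cm}{(\log m)^{261}}. \tag{16}$$

**The set.** We attach one more switch, so that $R$ can vanish at both ends of the walk. Let $f(y_1,y_2,y_3)=y_1(1-y_2^2)(1-y_3^2)$. The function

$$c_0(1-y_1^2)^2+y_2^2+y_3^2+f(y_1,y_2,y_3)^2$$

has no zero. Let $c_3\in(0,1]$ be its minimum on $[-2,5]^3$. Use the switch with

$$n=3,\quad\xi^1=0,\quad\xi^2=(1,0,0),\quad\xi^3=(-1,0,0),\quad\Lambda=4V/c_3,\quad\sigma=c_3/4,$$

and with a small absolute constant $\delta$. For $x=(x_0,y)\in\Gamma=\Gamma_0\times I^{3k}$, set $u(x)=u(x_0)$ and

$$\Psi(x)=\Psi_0(x_0)+T\big(y,(u,0,0)\big),\qquad R(x)=\delta^2\sum_{i=1}^kf(y_{1i},y_{2i},y_{3i})^2 .$$

We check (5) and (6). If $h$ is the $y$-component of the direction, then $|h|^2=O(\Psi''/\delta)$ by Lemma 6 a). Also

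$$R'=O(\delta\sqrt R\,|h|),\qquad R''=O(\delta^2|h|^2),\qquad R'''=O(\delta^2|h|^3).$$

So (5) holds for small $\delta$. Lemma 6 a) also gives $\Psi''\ge D(u')^2$ with $D=c\delta V$.

By Lemma 6 b) with $Q=V|\xi|^2$, the function $\Phi=\Psi+Vu^2$ is a self-concordant barrier for $\Gamma$. Since $V(u')^2=O(\Psi''/\delta)$, there is $W=O(V/\delta^2)$, with $W\ge D$, such that

$$|\Psi'''|\le2\big(\Psi''+2V(u')^2\big)^{3/2}\le2\Psi''\sqrt{\Psi''+W(u')^2}.$$

By the definition of $c_3$, at every point either

$$R\ge c_3\delta^2k/2\ge2V\delta^{-6}\qquad\text{or}\qquad\Omega_y(\xi)\ge2V\xi_1^2\ \text{ for all }\xi .$$

In the first case $R\ge10^4W^2/D$ for small $\delta$, because $W^2/D=O(V\delta^{-5})$. In the second case Lemma 6 b), with $Q=V(-\xi_1^2+\xi_2^2+\xi_3^2)$, shows that

$$\Psi=(\Psi_0+Vu^2/2)+(T-Vu^2/2)$$

is itself self-concordant at the point. Hence (6) holds.

With $\delta$ fixed, $k$ and $R$ are $O(V)$, so $R\le m$ for large $\mu$. Also $D\ge\sqrt m$, by (16) and $V\ge2\Delta$. Lemma 9 gives a barrier for the set $\mathcal S$ in (7) with parameter $m+O(m^{3/4})\le\mu$. This proves part a).

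**The walk.** Open group 1 and run the walk of the block, with the $y_{1i}$ following as prescribed. Then open group 2 if $u=1$, and group 3 if $u=-1$. This walk in $\Gamma$ is regular. Denote its endpoint by $X$. By Lemma 6 c), its forced gain is at least

$$\mathbb E\Psi(X)+\Delta-O(\delta V+1)\ge\mathbb E\Psi(X)+\Delta/2, \tag{17}$$

again for small $\delta$ and large $\mu$.

Let $K_1=O(V)$ bound $T$ on the set where all $|y_{\alpha i}|\le3/2$. Let $Y_j$ be the value of $\Psi_0(\lambda x_0)+K_1$ at time $j$, and $Y$ its final value. Then $(Y_j)$ is a nonnegative submartingale, and

$$\Psi(X_j)\le\Psi(\lambda X_j)\le Y_j,\qquad\mathbb EY^2=O(K^2).$$

**An upper bound at the endpoint.** Let $G$ be a $\nu$-self-concordant barrier for $\mathcal P$. We may assume $\nu\le2m$. Lemma 10 with $x=\bar x=0$ shows that $e\ge0$. Let $J\ge1/(\lambda-1)$ be an integer. We claim that, whenever $Y\le m/2$,

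$$G_0(X)\le\Psi(X)+2Je+O(Y/J+Y^2/m). \tag{18}$$

Write $X=X^{(1)}+X^{(2)}$, where $X^{(2)}$ consists of the coordinates of group 1. Consider the two segments

$$x(t)=tX^{(1)}\quad(0\le t\le\lambda),\qquad x(t)=X^{(1)}+tX^{(2)}\quad(-1\le t\le\lambda).$$

On the first, $R=0$ because group 1 is zero. On the second, $R=0$ because group 2 or group 3 consists of signs. On both, $\Psi\le Y$, so $\psi(t)=\hat\Psi(x(t))$ is convex with values in $[0,2Y]$.

On either segment, put $x^j=x(j/J)$. For $1\le j\le J$, convexity and Lemma 10 give

$$G_0(x^j)-G_0(x^{j-1})\le\nabla G_0(x^j)^T(x^{j+1}-x^j)\le\hat\Psi(x^{j+1})-\hat\Psi(x^j)+e .$$

Summing, we get

$$G_0(x(1))-G_0(x(0))\le\psi(1+1/J)-\psi(1/J)+Je\le\psi(1)-\psi(0)+Je+O(Y/J).$$

The last step uses convexity of $\psi$, and $\psi(0)=0$ on the first segment. Adding the two estimates and using $\hat\Psi\le\Psi+\Psi^2/m$ proves (18).

**Comparison with the forced gain.** The walk may leave the domain of $G_0$. We therefore stop it as soon as one of its two possible next positions has $Y_{j+1}>m/2$. Let $\mathcal E$ be the event that this happens, and let $X^\circ$ be the endpoint of the stopped walk. By Doob's maximal inequality,

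$$\mathbb P(\mathcal E)\le2\,\mathbb P\big(\max_jY_j>m/2\big)=O(K^2/m^2).$$

Apply (3) to $G_0$ before the stop, and to $\Phi\ge0$ after it. The forced gain of the whole walk is then at most

$$\mathbb EG_0(X^\circ)+\mathbb E[\Phi(X)\mathbf 1_{\mathcal E}].$$

Since $\Phi(X)\le Y+V$, the second term is $O(K^2/m)$ by the Cauchy–Schwarz inequality. The point $\lambda X^\circ$ lies in the domain of $G_0$, so (iii) gives

$$G_0(X^\circ)\le\nabla G_0(X^\circ)^TX^\circ\le\frac\nu{\lambda-1}=O(m).$$

Hence $\mathcal E$ contributes at most $O(K^2/m)$ to the first term. Outside $\mathcal E$ we have $X^\circ=X$, and (18) applies. Comparing with (17), we arrive at

$$\Delta/2\le2Je+O(K/J+K^2/m).$$

Take $J=\lceil C_3K/\Delta\rceil$. For large $C_3$, the last term is at most $\Delta/4$, and so $e\ge c\Delta^2/K$. By (16) and the definition of $e$,

$$\nu\ge m+\frac{cm}{(\log m)^{261}}-O(\sqrt m)\ge\mu+\frac\mu{(\log\mu)^{262}}$$

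for large $\mu$. This proves part b) for $\overline{\mathcal S}$, and by restriction also for $\tilde{\mathcal S}$. □

## 4. Discussion

Let $\nu^*(\mu)$ be the supremum, over all dimensions and all bounded convex sets with a $\mu$-self-concordant barrier, of the optimal barrier parameter of the conic hull. For large $\mu$, Theorem 3 and [3] give

$$\frac\mu{(\log\mu)^{262}}\ \le\ \nu^*(\mu)-\mu\ \le\ \Big(\frac{229}{27}+o(1)\Big)\mu .$$

The worst-case loss is therefore $\mu^{1+o(1)}$. The linear loss in [3] is optimal up to a polylogarithmic factor among all barriers, including those that use full knowledge of the set and cannot be computed efficiently.

The sets $\mathcal S$ and $\overline{\mathcal S}$ in Theorem 3 are two bounded sections of the same cone. The optimal barrier parameter is thus not a projective invariant, and it can change almost linearly under a map whose denominator varies only by a factor of three. For fractional programs, a loss of this size can be inherent in the Charnes–Cooper reformulation. This is a statement about barrier parameters, not a lower bound on iteration counts. It is consistent with the conclusion of [3] that the direct and reformulated approaches have convergence rates of the same order.

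The result is asymptotic. The dimension of our sets and the threshold for $\mu$ are very large, and we have not tried to reduce the exponent $262$. We have also not shown that $\nu^*(\mu)/\mu$ stays away from $1$. Tuning our parameters would not show this: each of the roughly $\log\mu$ applications of Lemma 7 adds at least a constant to $K/\Delta$. It remains open whether $\limsup_{\mu\to\infty}\nu^*(\mu)/\mu>1$.
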